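\documentclass[12pt]{article}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage{bm}
\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Worst-case Strategy-proofness Is Compatible with\\ a Fixed Supermajority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much power a \emph{worst-case strategy-proof (WCSP)} voting rule, in the sense of Ikeda (2026), can give to a majority. For all $n\ge2$ agents and $m\ge3$ alternatives, we construct an anonymous, Pareto efficient, and WCSP rule that elects an alternative whenever it wins each pairwise comparison with more than $95\%$ of the votes. This quota is independent of $m$, whereas the quota of voting by veto tends to unanimity. A simple majority cannot be given the same power: if $n\ge4m-6$, no WCSP rule always elects the first choice of a majority. For three alternatives, the exact threshold is two thirds. For odd $n\ge3$, a Condorcet consistent WCSP rule exists if and only if $n<m$.
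\end{abstract}

\newpage

\section{Introduction}
By the Gibbard--Satterthwaite theorem \citep{gibbard1973,satterthwaite1975}, every reasonable voting rule with three or more alternatives can be manipulated. A designer must therefore choose which manipulations to prevent. \citet{ikeda2026} proposes to prevent those of an agent who expects her truthful report to produce the worst outcome it can produce. The resulting axiom, \emph{worst-case strategy-proofness (WCSP)}, lies between strategy-proofness and the worst-case part of non-obvious manipulability \citep{troyan2020}.

The value of such an axiom depends on the rules that it permits. \citet{ikeda2026} shows that, with $m\ge3$ alternatives and $n\ge2m-1$ agents, the anti-plurality rule is the only WCSP scoring rule with fixed-order tie-breaking. That rule reads only the last position of each ballot, and it may reject an alternative that everybody ranks first. This leaves a basic question open. Once we look beyond scoring rules, can a WCSP rule be made to follow a large majority, and how large must the majority be?

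There is a reason to expect a negative answer. If a rule follows a majority that falls short of unanimity, then WCSP says precisely that an agent who ranks the winner last cannot change the outcome (Lemma \ref{lem:LPI}). It follows that all such agents together cannot change it. The rule must thus disregard the ballots of the winner's opponents, although it needs the ballots to find out who the winner is. Voting by veto tokens \citep{moulin1981} resolves this circularity, but only by letting any group of somewhat more than $n/m$ agents eliminate an alternative. The majority that it respects must exceed the fraction $(m-1)/m$, which tends to one. The same fraction is the threshold for the Borda rule and for the absence of supermajority cycles, so it is a natural guess for the threshold of WCSP.

Our main result refutes this guess. For all $n$ and $m$, there is an anonymous, Pareto efficient, and WCSP rule that elects an alternative whenever it wins each pairwise comparison with more than $95\%$ of the votes (Theorem \ref{thm:main}). The majorities in these comparisons may consist of different agents, and nobody needs to rank the alternative first. Thus, however many alternatives there are, WCSP does not require giving a veto to any minority smaller than $5\%$. The proof introduces a new rule. It divides the alternatives into two halves and pairs them across the halves, so that a vote against one alternative can be counted as a vote for its partner.

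We also prove limits that apply to all voting rules, anonymous or not. No WCSP rule can guarantee the election of the common first choice of $q$ agents if $q/n\le(m-1)/(2m-3)$ (Theorem \ref{thm:lower}). For three alternatives, this identifies two thirds as the exact threshold (Corollary \ref{cor:three}). For any $m\ge3$ and $n\ge4m-6$, it excludes every rule that satisfies the majority criterion, including plurality with runoff, instant runoff, and all Condorcet consistent rules (Corollary \ref{cor:majority}). Finally, for odd $n\ge3$, WCSP and Condorcet consistency are compatible exactly when $n<m$ (Theorem \ref{thm:condorcet}). We do not determine the smallest feasible quota for general $m$, and we do not claim that $95\%$ is optimal.

Section 2 gives the definitions and two reductions. Section 3 contains the possibility and impossibility results, and Section 4 lists open questions. The two longer proofs are in the Appendix.

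\subsection{Related work}
The closest paper is \citet{ikeda2026}, which introduces WCSP, studies it for tops-only rules and scoring rules, and suggests the study of other voting rules. Its negative results for the plurality, Borda, and Dowdall rules cover small electorates as well. Our results concern the class of all voting rules.

\citet{aziz2021} show that non-obvious manipulability is satisfied by many standard rules, including ones that follow a simple majority. \citet{arribillaga2026} extend that axiom to coalitions. They show that the extension is incompatible with the majority criterion for $n,m\ge3$, except when $(n,m)=(4,3)$. WCSP does not imply their axiom, as the positive part of Theorem \ref{thm:condorcet} shows.

We measure the power of a majority by the quota that it needs, following \citet{baharad2002} for first choices and \citet{baharad2003} for pairwise comparisons. \citet{kondratev2020} compute quotas of the first kind for many rules. For both the Borda rule and the proportional veto core, the quota tends to one with $m$. For the role of $(m-1)/m$ in supermajority voting, see \citet{greenberg1979}.

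Voting by veto goes back to \citet{mueller1978}. The rule in Section 3.1 is a version of the token procedure of \citet{moulin1981}; see \citet{ianovski2020} for an exposition and for an anonymous variant. We use it when $m\le20$, and our contribution there is only to verify its incentive property.

\section{Preliminaries}

\subsection{Model}
There are $n\ge2$ \emph{agents}, forming the set $N$, and $m\ge3$ \emph{alternatives}, forming the set $X=\{x_1,\ldots,x_m\}$. We refer to $x_1,\ldots,x_m$ as the \emph{fixed order}. The set of strict linear orders on $X$ is $\mathcal{P}$. For a \emph{preference} $P_i\in\mathcal{P}$, we write $R_i$ for the associated weak order, $t_1(P_i)$ for the first-ranked alternative, and $t_m(P_i)$ for the last-ranked one. A \emph{voting rule} is a map $f:\mathcal{P}^n\to X$.

Given a profile $P\in\mathcal{P}^n$, a group $G\subseteq N$, and distinct $x,y\in X$, let
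\[
G(x,y)=\{i\in G\mid x\mathrel{P_i}y\},\qquad N_x=\{i\in N\mid t_m(P_i)=x\},\qquad \ell_x=|N_x|.
\]
An alternative $x$ is \emph{efficient} at $P$ if $N(x,y)\ne\emptyset$ for each $y\neq x$. A rule is \emph{Pareto efficient} if it always chooses an efficient alternative. It is \emph{anonymous} if permuting the agents never changes the outcome. A \emph{quota} is an integer $q$ with $n/2<q\le n$.

\begin{dfn}
Let $q$ be a quota. A voting rule $f$ is
\begin{itemize}
\item \textbf{$\bm q$-majority consistent} if $f(P)=x$ whenever at least $q$ agents rank $x$ first,
\item \textbf{$\bm q$-Condorcet consistent} if $f(P)=x$ whenever $|N(x,y)|\ge q$ for each $y\ne x$.
\end{itemize}
\end{dfn}

The second property implies the first, and both become stronger as $q$ decreases. For $q=\lfloor n/2\rfloor+1$, they are the \emph{majority criterion} and \emph{Condorcet consistency}, respectively.

\subsection{Worst-case strategy-proofness}
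Given $f$ and $P_i$, call $\tilde P_{-i}\in\mathcal{P}^{n-1}$ a \emph{worst case} for $P_i$ if $f(P_i,P_{-i})\mathrel{R_i}f(P_i,\tilde P_{-i})$ for all $P_{-i}\in\mathcal{P}^{n-1}$.

\begin{dfn}[\citealp{ikeda2026}]
A voting rule $f$ is \textbf{worst-case strategy-proof (WCSP)} if
\[f(P_i,\tilde P_{-i})\mathrel{R_i}f(P'_i,\tilde P_{-i})\]
whenever $i\in N$, $P_i,P'_i\in\mathcal{P}$, and $\tilde P_{-i}$ is a worst case for $P_i$.
\end{dfn}

For the rules that interest us, WCSP takes a simpler form.

\begin{dfn}
A voting rule $f$ is \textbf{last-place invariant (LPI)} if $f(P)=t_m(P_i)$ implies $f(P'_i,P_{-i})=f(P)$ for each $P'_i\in\mathcal{P}$.
\end{dfn}

\begin{lem}\label{lem:LPI}
Suppose that $f$ is $q$-majority consistent for some quota $q<n$. Then, $f$ is WCSP if and only if it is LPI.
\end{lem}

\begin{proof}
If all agents other than $i$ rank $t_m(P_i)$ first, then it wins. Hence, $P_{-i}$ is a worst case for $P_i$ if and only if $f(P)=t_m(P_i)$. In that case, $f(P)\mathrel{R_i}f(P'_i,P_{-i})$ holds if and only if the two outcomes are equal.
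\end{proof}

The next lemma shows that Pareto efficiency can be added at no cost.

\begin{lem}\label{lem:eff}
Let $q$ be a quota. Suppose that $q=n$, or that some anonymous LPI rule is $q$-Condorcet consistent. Then, there exists a rule that is anonymous, Pareto efficient, WCSP, and $q$-Condorcet consistent.
\end{lem}

\begin{proof}
For a rule $f$, let $f^+(P)$ be the first alternative in the fixed order that is efficient at $P$ and weakly preferred to $f(P)$ by all agents. It exists since $X$ is finite, and it equals $f(P)$ if $f(P)$ is efficient. The rule $f^+$ is Pareto efficient, and it is anonymous if $f$ is.

Suppose that $q<n$, and let $f$ be anonymous, LPI, and $q$-Condorcet consistent. An alternative that wins all pairwise comparisons is efficient, so $f^+$ is $q$-Condorcet consistent. Let $f^+(P)=t_m(P_i)=z$ and $P'=(P'_i,P_{-i})$. Since $z\mathrel{R_i}f(P)$, we have $f(P)=z$, and so $f(P')=z$. For each $y\ne z$, some agent prefers $z$ to $y$ at $P$, and this agent is not $i$. Thus, $z$ is efficient at $P'$ and $f^+(P')=z$. Hence, $f^+$ is LPI. By Lemma \ref{lem:LPI}, it is WCSP.

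Suppose that $q=n$, and let $f$ be the constant rule with value $x_1$. By Pareto efficiency, $f^+$ is $n$-Condorcet consistent. Agent $i$ weakly prefers every outcome $f^+(P_i,\cdot)$ to $x_1$, and $x_1$ is chosen if the others rank it first. Thus, in a worst case, $x_1$ is chosen and is efficient. If a misreport then yields $y\ne x_1$, all the other agents prefer $y$ to $x_1$. Hence, $x_1\mathrel{P_i}y$. Therefore, $f^+$ is WCSP.
\end{proof}

\section{Main results}
We begin with veto rules, which give a quota that depends on $m$. We then remove this dependence. The last two subsections give impossibility results.

\subsection{Veto rules}
The \emph{token rule} is defined as follows. Put $n+1$ tokens on $x_1$ and $n$ tokens on each other alternative. Fix an enumeration of $\mathcal{P}$, and let the agents move in the order of their reported preferences in this enumeration. Each agent removes $m$ tokens, one at a time, always from her lowest-ranked alternative that still has a token. Exactly one token remains, and the alternative that holds it wins. The order among agents with the same report is irrelevant, so the rule is anonymous.

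\begin{prop}\label{prop:token}
The token rule is LPI. It is $q$-Condorcet consistent for each quota $q>\frac{m-1}{m}n$.
\end{prop}

\begin{proof}
We first note a monotonicity property. Let $c\le c'$ be nonzero vectors of token counts, and let the same agent remove one token from each. Let $u$ be the alternative from which she removes a token under $c'$. If $c_u>0$, she also removes a token from $u$ under $c$. If $c_u=0$, then $c_u\le c'_u-1$. In both cases, the inequality between the vectors is preserved.

Suppose that $z=t_m(P_i)$ wins. Since $z$ never runs out of tokens, $i$ removes tokens only from $z$. If we skip her turn, the other agents make the same moves, and all remaining tokens are on $z$. Now insert a turn for $i$ with any report and at any position. By monotonicity, no alternative other than $z$ has a token at the end. Hence, the rule is LPI.

Suppose that $|N(x,y)|\ge q$ for each $y\ne x$, but some $y\ne x$ wins. Since $y$ always has a token, only the agents in $N(y,x)$ remove tokens from $x$. They remove at most $m(n-q)<n$ tokens. Thus, $x$ also has a token at the end, which is a contradiction.
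\end{proof}

Up to rounding, this is the best quota for the token rule. If at least $(n+1)/m$ agents rank an alternative last, it loses all its tokens, even if all the other agents rank it first.

\subsection{Two-sided rules}
Theorem \ref{thm:main} below is our main result.

\begin{thm}\label{thm:main}
For all $n\ge2$, all $m\ge3$, and each quota $q>\frac{19}{20}n$, there exists a voting rule that is anonymous, Pareto efficient, WCSP, and $q$-Condorcet consistent.
\end{thm}

Lemma \ref{lem:eff} and Proposition \ref{prop:token} will cover small $n$ and $m$. For the construction, assume that $n,m\ge21$, and let $d\ge1$ be the integer with
\[20d<n\le20(d+1).\]
We shall define an anonymous LPI rule that is $(n-d)$-Condorcet consistent.

The idea is as follows. We divide $X$ into halves and choose a provisional winner from the half that receives fewer last places. At least half of the agents rank no member of that half last, so their ballots can be used freely in this choice. An alternative $y$ in the other half must be able to overturn the choice when its support is large. However, the agents who rank the provisional winner last must not be able to bring this about. We therefore give $y$ a partner, make the partner the default winner when $y$ is close to success, and count all who rank the partner last as supporters of $y$. The remaining clauses ensure that $y$ still wins if its own opponents change which half receives fewer last places.

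\paragraph{Halves and partners.}
Fix a partition of $X$ into \emph{halves} $A$ and $B$ with $|B|=\lfloor m/2\rfloor\ge10$. Pair each member of $B$ with a distinct member of $A$, and write $\bar x$ for the \emph{partner} of $x$. If $m$ is odd, one member of $A$ is \emph{unpaired}.

At a profile $P$, the \emph{active half} $S$ is $A$ if $\sum_{x\in A}\ell_x\le n/2$, and is $B$ otherwise. Let $I=\bigcup_{x\in S}N_x$ be the set of \emph{inside} agents, and let $O=N\setminus I$ be the set of \emph{outside} agents. Then,
\begin{equation}\label{eq:size}
|I|\le n/2\le|O|,\qquad |O|>10d,\qquad\text{and}\qquad |I|<n/2\ \text{ if }S=B.
\end{equation}
For $x\in X$, let $F_x$ be the set of agents whose last-ranked alternative is in the half that does not contain $x$. Thus, $F_x=O$ if $x\in S$, and $F_x=I$ otherwise.

\paragraph{Discounted counts.}
When we count the opponents of $x$, we disregard a certain number of agents in each $N_z$. For $x,z\in X$ and $v\in X\cup\{\emptyset\}$, this number is
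\[
\kappa_{x,v}(z)=
\begin{cases}
\infty&\text{if $z$ is the partner of $x$,}\\
d&\text{if $x$ is unpaired, or if $z=v$ and $z$ is not the partner of $x$,}\\
0&\text{otherwise.}
\end{cases}
\]
For $G\subseteq N$, let
\[
\|G\|_{x,v}=\sum_{z\in X}\max\big\{0,\ |G\cap N_z|-\kappa_{x,v}(z)\big\}
\qquad\text{and}\qquad \|G\|_x=\|G\|_{x,\emptyset}.
\]
If $x$ is paired, then $\|G\|_x=|G\setminus N_{\bar x}|$, and $\|G\|_{x,v}$ further disregards up to $d$ agents who rank $v$ last.

\begin{dfn}\label{dfn:acc}
Let $v\in X\cup\{\emptyset\}$. An alternative $x$ is \textbf{$\bm v$-acceptable} at $P$ if $\ell_x\le d$ and at least one of the following holds:
\begin{itemize}
\item[\textup{(A1)}] $\ell_x+\|F_x(w,x)\|_{x,v}\le d$ for each $w\in X\setminus\{x\}$,
\item[\textup{(A2)}] $\ell_x+\|F_x\|_{x,v}\le3d$.
\end{itemize}
The \textbf{short list} $L$ consists of the members of $S$ that are $v$-acceptable for some $v$.
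\end{dfn}

We say that $x$ \emph{beats} $y$ if $x$ wins the simple majority vote between them, with a tie broken by the fixed order.

\begin{dfn}\label{dfn:chal}
An alternative $y\notin S$ is a \textbf{challenger} if $|O(w,y)|\le d$ for each $w\in X\setminus\{y\}$. Given a challenger $y$, an alternative $x\in S$
\begin{itemize}
\item is a \textbf{rival} of $y$ if $\ell_y+\|O\setminus N_y\|_x\le4d$,
\item \textbf{blocks} $y$ if $\ell_x\le d$, $\ \ell_x+\|O\setminus N_y\|_x\le3d$, and $x$ beats $y$.
\end{itemize}
\end{dfn}

\begin{lem}\label{lem:unique}
At each profile, $|L|\le2$, there is at most one challenger, and a challenger has at most one rival.
\end{lem}

\begin{proof}
See Appendix \ref{app:unique}.
\end{proof}

Given a challenger, let $r$ be its rival, and let $r=\emptyset$ if it has none. The challenger is \emph{successful} if it is $r$-acceptable and no alternative blocks it. Define the \emph{bonus} of a paired alternative $z\in S$ by
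\[h_z=\max\Big\{0,\ \min_{w\in X\setminus\{\bar z\}}|O(\bar z,w)|-d\Big\},\]
and let $h_z=0$ if $z$ is unpaired.

\begin{dfn}\label{dfn:rule}
The \textbf{provisional winner} $g(P)\in S$ is determined as follows, with ties broken by the fixed order:
\begin{enumerate}
\item If $L=\emptyset$, it maximizes $h_z-\ell_z$ over $z\in S$.
\item If $|L|=1$, it is the member of $L$.
\item If $|L|=2$, it is the winner of a vote between the two members of $L$ in which each inside agent has weight two and each outside agent has weight one.
\end{enumerate}
The \textbf{two-sided rule} chooses the successful challenger if there is one, and chooses $g(P)$ otherwise.
\end{dfn}

The rule depends only on how many agents report each preference, so it is anonymous. It can also be computed in polynomial time. Theorem \ref{thm:main} rests on the next two lemmas.

\begin{lem}\label{lem:cons}
The two-sided rule is $(n-d)$-Condorcet consistent.
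\end{lem}

\begin{proof}
Suppose that $|N(w,x)|\le d$ for each $w\ne x$. The sets $N_x$ and $F_x(w,x)$ are disjoint subsets of $N(w,x)$. Hence, $x$ is $v$-acceptable for each $v$ by (A1).

If $x\notin S$, then $x$ is a challenger. No alternative beats it, so it is successful. If $x\in S$, then $x\in L$. In a weighted vote, $x$ receives at least $n-d$ and its opponent receives at most $2d$. Thus, $g(P)=x$. There is no challenger, since $|O(x,y)|\ge|O|-d>d$ for each $y\notin S$. In both cases, $x$ is chosen.
\end{proof}

\begin{lem}\label{lem:inv}
The two-sided rule is LPI.
\end{lem}

\begin{proof}
See Appendix \ref{app:inv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:eff}, we may assume that $q<n$, and it suffices to find an anonymous LPI rule that is $q$-Condorcet consistent. If $m\le20$, then $q>\frac{m-1}{m}n$ and Proposition \ref{prop:token} applies. Suppose that $m\ge21$. Since $20\le20(n-q)<n$, we have $n\ge21$ and $n-q\le d$. By Lemmas \ref{lem:cons} and \ref{lem:inv}, the two-sided rule has the required properties.
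\end{proof}

\subsection{Majority consistent rules}
We now return to arbitrary $n\ge2$ and $m\ge3$. Theorem \ref{thm:lower} below shows that the constant in Theorem \ref{thm:main} cannot be replaced by one half. It requires neither anonymity nor Pareto efficiency, and it uses the weaker of our two consistency properties.

\begin{thm}\label{thm:lower}
If a quota satisfies $q\le\frac{m-1}{2m-3}n$, then no $q$-majority consistent voting rule is WCSP.
\end{thm}

\begin{proof}
Let $s=2q-n\ge1$. The assumption is equivalent to
\begin{equation}\label{eq:lower}
n-q\ge(m-2)s.
\end{equation}
In particular, $q<n$. Suppose that $f$ is $q$-majority consistent and WCSP. By Lemma \ref{lem:LPI}, it is LPI. Changing reports one agent at a time, we see that the agents who rank the winner last cannot change the outcome even jointly.

Take distinct $a,b,c\in X$, and consider a profile $P$ with the following groups:
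\begin{center}
\begin{tabular}{l|c|c}
Number of agents&First&Last\\\hline
$n-q$&$b$&$a$\\
$s$, for each $v\in X\setminus\{a,b\}$&$a$&$v$\\
$q-(m-2)s$&$c$&$b$
\end{tabular}
\end{center}
The sizes sum to $n$, and the last one is at least $s$ by \eqref{eq:lower}.
\begin{enumerate}
\item If $f(P)=v\notin\{a,b\}$, let the agents in $N_v$ rank $b$ first. Then, $b$ has $n-q+s=q$ first places.
\item If $f(P)=b$, let the agents in $N_b$ rank $a$ first. Then, $a$ has $q$ first places.
\item If $f(P)=a$, let the agents in $N_a$ rank $c$ first. Then, $c$ has $n-(m-2)s\ge q$ first places.
\end{enumerate}
In each case the outcome changes, which is a contradiction.
\end{proof}

For $m=3$, the bound in Theorem \ref{thm:lower} coincides with that in Proposition \ref{prop:token}. Together with Lemma \ref{lem:eff}, this gives an exact answer.

\begin{cor}\label{cor:three}
Suppose $m=3$. For each quota $q$, the following are equivalent:
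\begin{enumerate}
\item $q>\frac23n$.
\item Some WCSP rule is $q$-majority consistent.
\item Some anonymous, Pareto efficient, and WCSP rule is $q$-Condorcet consistent.
\end{enumerate}
\end{cor}

For $q=\lfloor n/2\rfloor+1$, we have $s=1$ if $n$ is odd and $s=2$ if $n$ is even. Substituting these values into \eqref{eq:lower} gives the following.

\begin{cor}\label{cor:majority}
Suppose that $n$ is odd and $n\ge2m-3$, or that $n$ is even and $n\ge4m-6$. Then, no voting rule that satisfies the majority criterion is WCSP.
\end{cor}

\subsection{Condorcet consistent rules}
For Condorcet consistency and an odd number of agents, we can locate the boundary exactly. The negative part adapts the standard manipulation of a Condorcet cycle.

\begin{thm}\label{thm:condorcet}
Suppose that $n\ge3$ is odd. A Condorcet consistent WCSP rule exists if and only if $n<m$.
\end{thm}

\begin{proof}
Since $(n+1)/2<n$, Lemma \ref{lem:LPI} allows us to replace WCSP by LPI.

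$(\Longleftarrow)$ Choose the Condorcet winner if it exists. Otherwise, choose the first alternative in the fixed order that nobody ranks last; there is one since $n<m$. If an agent ranks the outcome last, then the outcome is the Condorcet winner, and it remains so whatever she reports.

$(\Longrightarrow)$ Suppose that $n=2k+3\ge m$, and take distinct $a,b,c\in X$. Let agents $1$, $2$, and $3$ have the rankings
\[(a,b,\ldots,c),\qquad(b,c,\ldots,a),\qquad(c,a,\ldots,b).\]
Let $k$ further agents have rankings that begin with $a,b,c$, and let the last $k$ agents have rankings that begin with $c,b,a$. Since $2k\ge m-3$, we can complete the profile so that every alternative is ranked last by some agent.

At this profile, $a$ beats $b$, $b$ beats $c$, and $c$ beats $a$, each by one vote. Each of the three is preferred to any remaining alternative by $n-1$ agents. Thus, an agent who agrees with one of these three majorities can make its loser the Condorcet winner by moving that alternative to the top. Agents $1$, $2$, and $3$ can obtain $b$, $c$, and $a$, respectively. Agents in the two other groups can obtain $b$ and $a$, respectively. Hence, under a Condorcet consistent rule, each agent can obtain an alternative that she does not rank last. Some agent ranks the outcome last, so the rule is not LPI.
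\end{proof}

\begin{table}[tbp]
\centering
\begin{tabular}{|l|c|c|}\hline
$q$-Condorcet consistency&$q>\frac{19}{20}n\Rightarrow+$&Theorem \ref{thm:main}\\\hline
$q$-Condorcet consistency&$q>\frac{m-1}{m}n\Rightarrow+$&Proposition \ref{prop:token}, Lemma \ref{lem:eff}\\\hline
$q$-majority consistency&$q\le\frac{m-1}{2m-3}n\Rightarrow-$&Theorem \ref{thm:lower}\\\hline
Either property, $m=3$&$q>\frac23n\Leftrightarrow+$&Corollary \ref{cor:three}\\\hline
Condorcet consistency, odd $n\ge3$&$n<m\Leftrightarrow+$&Theorem \ref{thm:condorcet}\\\hline
\end{tabular}
\caption{Existence ($+$) and non-existence ($-$) of WCSP rules for $m\ge3$}
\label{table:summary}
\end{table}

\section{Conclusion}
We studied which majorities a WCSP rule can respect; Table \ref{table:summary} collects the answers. In large electorates, WCSP rules out the majority criterion. Nevertheless, it is compatible with anonymity, Pareto efficiency, and a supermajority quota that is independent of the numbers of agents and alternatives.

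Two questions remain. The first is the exact threshold for $m\ge4$. In large electorates, our results place it between $(m-1)/(2m-3)$ and $\min\{(m-1)/m,\,19/20\}$. The best constant that works for all $m$ lies between $2/3$ and $19/20$. The second concerns neutrality. The two-sided rule uses a fixed division and pairing of the alternatives, and we do not know whether a neutral WCSP rule can achieve a quota that is independent of $m$.

\newpage
\appendix
\section{Appendix}
We use the following facts, which are immediate from the definition of the discounted counts.
\begin{itemize}
\item[(D1)] Adding one agent to $G$ increases $\|G\|_{x,v}$ by zero or one.
\item[(D2)] $\|G\|_x-d\le\|G\|_{x,v}\le\|G\|_x$. In particular, a $\emptyset$-acceptable alternative is $v$-acceptable for each $v$.
\item[(D3)] If $\ell_v\le d$, then $\|G\|_{x,v}=\|G\setminus N_v\|_x$.
\end{itemize}
Note also that a challenger $y$ satisfies $\ell_y\le d$, since $N_y\subseteq O(w,y)$ for each $w\ne y$.

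\subsection{Proof of Lemma \ref{lem:unique}}\label{app:unique}
\textbf{Step 1. Challengers and rivals:}\\
Two challengers $y\ne\tilde y$ would give $|O|=|O(y,\tilde y)|+|O(\tilde y,y)|\le2d$, contrary to \eqref{eq:size}. Next, we show that
\begin{equation}\label{eq:one}
\text{at most one $x\in S$ satisfies }\|O\|_x\le4d.
\end{equation}
Suppose that $x$ and $\tilde x\ne x$ both do. We may assume that $x$ is paired. Then, $\ell_{\bar x}\ge|O|-4d>6d$. Since $\bar x$ is not the partner of $\tilde x$, we obtain $\|O\|_{\tilde x}\ge\ell_{\bar x}-d>5d$, which is a contradiction. By (D1), a rival $x$ of $y$ satisfies $\|O\|_x\le\ell_y+\|O\setminus N_y\|_x\le4d$. Hence, there is at most one rival.

\medskip\noindent
\textbf{Step 2. The short list:}\\
Suppose that $a_1,a_2,a_3\in L$ are distinct, where $a_j$ is $v_j$-acceptable. Write $\kappa_j=\kappa_{a_j,v_j}$. By (D2), condition (A2) for $a_j$ implies $\|O\|_{a_j}\le4d$. Thus, by \eqref{eq:one}, we may assume that $a_2$ and $a_3$ satisfy (A1).

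Let $Z\subseteq X\setminus S$. Each outside agent belongs to $O(a_j,a_k)$ or to $O(a_k,a_j)$. Hence, if $a_j$ and $a_k$ satisfy (A1) and $Z$ contains no partner of either, then
\begin{equation}\label{eq:pair}
\sum_{z\in Z}\ell_z\le2d+\sum_{z\in Z}\big(\kappa_j(z)+\kappa_k(z)\big).
\end{equation}
Similarly, if $a_1$ satisfies (A2) and $Z$ contains no partner of $a_1$, then
\begin{equation}\label{eq:single}
\sum_{z\in Z}\ell_z\le3d+\sum_{z\in Z}\kappa_1(z).
\end{equation}

Let $\mathcal{T}=\{\{a_1,a_2\},\{a_1,a_3\},\{a_2,a_3\}\}$ if $a_1$ satisfies (A1), and let $\mathcal{T}=\{\{a_1\},\{a_2,a_3\}\}$ otherwise. Each alternative is absent from some set in $\mathcal{T}$. Assign each $z\in X\setminus S$ to one set in $\mathcal{T}$ as follows:
\begin{itemize}
\item If $z$ is the partner of some $a_j$, assign it to a set that does not contain $a_j$.
\item Otherwise, assign it to a set that contains no unpaired alternative.
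\end{itemize}
For each set in $\mathcal{T}$, apply \eqref{eq:pair} or \eqref{eq:single} to the alternatives assigned to it, and add the inequalities. The left-hand sides sum to $|O|$. The constants sum to at most $6d$. The terms $\kappa_j(z)$ of a paired $a_j$ sum to at most $d$, since only $z=v_j$ contributes. Those of an unpaired $a_j$ sum to at most $2d$, since only the partners of the other two are assigned to sets that contain $a_j$. At most one alternative is unpaired. Therefore, $|O|\le6d+4d=10d$, contrary to \eqref{eq:size}.
\hfill\qed

\subsection{Proof of Lemma \ref{lem:inv}}\label{app:inv}
Throughout, $P'=(P'_i,P_{-i})$. Primed symbols, and discounted counts of primed sets, are evaluated at $P'$. We begin with three auxiliary lemmas.

\begin{lem}\label{lem:mono}
Let $z=t_m(P_i)$ and $v\in X\cup\{\emptyset\}$.
\begin{enumerate}
\item If $z$ is $v$-acceptable at $P$, then it is $v$-acceptable at $P'$.
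\item If $x\ne z$ is in the same half as $z$ and is $v$-acceptable at $P'$, then it is $v$-acceptable at $P$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $i\notin F_z$. If $i$ still ranks $z$ last, the quantities in Definition \ref{dfn:acc} for $z$ do not change. Otherwise, $\ell_z$ falls by one and $F_z$ gains at most the agent $i$. The first claim follows from (D1). For the second, $\ell_x\le\ell'_x$ and $F_x\subseteq F'_x$, and the members of $F_x$ have the same reports at both profiles.
\end{proof}

\begin{lem}\label{lem:rival}
Let $y$ be a challenger.
\begin{enumerate}
\item Each member of $L$ is a rival of $y$.
\item If $x$ blocks $y$, then $L=\{x\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x\in L$. If $x$ satisfies (A1), then $\|O(y,x)\|_x\le2d$ by (D2). Since $N_y\subseteq O(x,y)$, (D1) gives
\[\ell_y+\|O\setminus N_y\|_x\le|O(x,y)|+\|O(y,x)\|_x\le3d.\]
Suppose that $x$ satisfies (A2). If $x$ is unpaired, then its discounted counts do not depend on $v$. Thus, $\|O\|_x\le3d$ and $\ell_y+\|O\setminus N_y\|_x\le4d$. If $x$ is paired, then $\|O\|_x\le4d$ by (D2). Hence, $\ell_{\bar x}\ge|O|-4d>d\ge\ell_y$, so $\bar x\ne y$. It follows that $\ell_y+\|O\setminus N_y\|_x=\|O\|_x\le4d$. This proves the first claim.

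If $x$ blocks $y$, then $\ell_x\le d$ and, by (D3), $\ell_x+\|O\|_{x,y}\le3d$. Thus, $x\in L$. Since there is at most one rival, the first claim gives $L=\{x\}$.
\end{proof}

\begin{lem}\label{lem:block}
Let $x$ and $y$ be in different halves. If $x$ is $y$-acceptable and $|F_x(x,y)|\le d$, then $\ell_x+\|F_x\setminus N_y\|_x\le3d$.
\end{lem}

\begin{proof}
Since $N_y\subseteq F_x(x,y)$, we have $\ell_y\le d$. By (D3), the conclusion is condition (A2) with $v=y$. If (A1) holds instead, then (D1) gives
\[\ell_x+\|F_x\|_{x,y}\le\ell_x+\|F_x(y,x)\|_{x,y}+|F_x(x,y)|\le2d.\qedhere\]
\end{proof}

Now let $f$ be the two-sided rule, and suppose that $f(P)=t_m(P_i)$. We shall show that $f(P')=f(P)$. We distinguish three cases.

\medskip\noindent
\textbf{Case 1. There is no successful challenger at $\bm P$:}\\
Let $z=f(P)=g(P)$. Since $i\in I$, her change cannot increase the number of last places of $S$. Thus, $S'=S$, and $O'$ is $O$ or $O\cup\{i\}$.

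\medskip\noindent
\textbf{Step 1. Showing $\bm{g(P')=z}$:}\\
By Lemma \ref{lem:mono}, $L'\subseteq L\cup\{z\}$, and $z\in L$ implies $z\in L'$. If $L'=\{z\}$, we are done. Otherwise, either $L'=L$ has two members, or $L'=L=\emptyset$. In the first case, $i$ voted against $z$ with the largest possible weight at $P$, so $z$ also wins the weighted vote at $P'$. In the second case, no score changes if $i$ still ranks $z$ last. If she does not, $h_z-\ell_z$ rises by at least one and each other score rises by at most one. Hence, $g(P')=z$.

\medskip\noindent
It remains to exclude a successful challenger at $P'$. Suppose that $y$ is one. Since $O\subseteq O'$ and $i\notin O$, $y$ is also a challenger at $P$.

\medskip\noindent
\textbf{Step 2. Showing $\bm{\ell_z>\kappa_{y,r}(z)}$:}\\
Suppose that some alternative blocks $y$ at $P$. By Lemma \ref{lem:rival}, it is $g(P)=z$. The change by $i$ does not increase $\ell_z$. It does not increase $\ell_z+\|O\setminus N_y\|_z$ either, since $i$ can join $O$ only by leaving $N_z$. Moreover, $z$ still beats $y$. Thus, $z$ blocks $y$ at $P'$, which is a contradiction. Hence, $y$ is not blocked at $P$. Since it is not successful, it is not $r$-acceptable at $P$.

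For each $x\in S$, the change by $i$ does not decrease $\ell_y+\|O\setminus N_y\|_x$. Hence, a rival at $P'$ is a rival at $P$; that is, $r'\in\{\emptyset,r\}$. By (D2), $y$ is $r$-acceptable at $P'$. Since $\ell_y\le\ell'_y\le d$ and $I\setminus\{i\}\subseteq I'$, condition (A1) or (A2) for $y$ and $r$ holds at $P$ when $F_y=I$ is replaced by $I\setminus\{i\}$. Both fail for $I$ itself. Thus, adding $i\in N_z$ increases one of the counts $\|\cdot\|_{y,r}$, and this requires $\ell_z>\kappa_{y,r}(z)$.

\medskip\noindent
\textbf{Step 3. Deriving a contradiction:}
\begin{enumerate}
\item Assume that $L\ne\emptyset$. Then, $z\in L$, so $z=r$ by Lemma \ref{lem:rival}. Hence, $\ell_z\le d\le\kappa_{y,r}(z)$.
\item Assume that $L=\emptyset$ and $y$ is unpaired. Then, $S=B$. For each $u\in B$, we have $|O(\bar u,y)|\le d$, and so $h_u=0$. Thus, $z$ minimizes $\ell_u$ over $B$. By \eqref{eq:size}, $\ell_z\le|I|/10<n/20\le d+1$. Hence, $\ell_z\le d=\kappa_{y,r}(z)$.
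\item Assume that $L=\emptyset$ and $y$ is paired. As above, $h_u=0$ for each $u\in S\setminus\{\bar y\}$. Since $y$ is a challenger, $h_{\bar y}\ge|O|-2d$. Since (A2) fails for $y$ and $r$ at $P$,
\[|I|-\ell_{\bar y}=\|I\|_y\ge\|I\|_{y,r}>3d-\ell_y\ge2d.\]
Thus, $h_{\bar y}-\ell_{\bar y}>|O|-|I|\ge0$, while every other score is at most zero. Hence, $z=\bar y$ and $\kappa_{y,r}(z)=\infty$.
\end{enumerate}
Each possibility contradicts Step 2. Therefore, $f(P')=g(P')=z$.

\medskip\noindent
\textbf{Case 2. $\bm{y=f(P)}$ is a successful challenger and $\bm{S'=S}$:}\\
For each $w\ne y$, we have $i\in O(w,y)$, and so $O'(w,y)\subseteq O(w,y)$. Hence, $y$ is a challenger at $P'$.

By Lemma \ref{lem:mono}, $y$ is $r$-acceptable at $P'$. If $r=\emptyset$, then $y$ is $r'$-acceptable at $P'$ by (D2). Suppose that $r\ne\emptyset$. Agent $i$ can join $O\setminus N_y$ only by leaving $N_y$, so her change does not increase $\ell_y+\|O\setminus N_y\|_r$. Thus, $r'=r$, and again $y$ is $r'$-acceptable at $P'$.

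Suppose that $x$ blocks $y$ at $P'$. We have $\ell_x\le\ell'_x$ and $\|O\setminus N_y\|_x\le\|O'\setminus N'_y\|_x$. Since $x\mathrel{P_i}y$ and $x$ beats $y$ at $P'$, it also beats $y$ at $P$. Thus, $x$ blocks $y$ at $P$, which is a contradiction. Therefore, $y$ is successful at $P'$ and $f(P')=y$.

\medskip\noindent
\textbf{Case 3. $\bm{y=f(P)}$ is a successful challenger and $\bm{S'\ne S}$:}\\
Here, $t_m(P'_i)\in S$. Thus, $y\in S'$, $I'=O\setminus\{i\}$, and $O'=I\cup\{i\}$.

\medskip\noindent
\textbf{Step 1. Showing $\bm{g(P')=y}$:}\\
By Lemma \ref{lem:mono}, $y$ is $r$-acceptable at $P'$, so $y\in L'$. Suppose that $L'=\{y,w\}$ with $w\ne y$. Since $i\in O(w,y)$, at most $d-1$ members of $I'$ prefer $w$ to $y$. In the weighted vote, $y$ receives at least $2(|O|-d)\ge n-2d$, and $w$ receives at most $2(d-1)+|I|+1<n/2+2d$. Since $n>8d$, we have $g(P')=y$.

\medskip\noindent
\textbf{Step 2. Excluding a successful challenger at $\bm{P'}$:}\\
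Suppose that $x\in S$ is a successful challenger at $P'$. By Lemma \ref{lem:rival}, its rival is $y$. Thus, $x$ is $y$-acceptable at $P'$. Also, $F'_x=I'$ and $|I'(x,y)|\le d$. Apply Lemma \ref{lem:block} at $P'$. Since $I'\setminus N'_y=O\setminus N_y$ and $\ell_x\le\ell'_x\le d$, we obtain
\[\ell_x\le d\qquad\text{and}\qquad\ell_x+\|O\setminus N_y\|_x\le3d.\]
This has two consequences. First, $\ell_y+\|O\setminus N_y\|_x\le4d$, so $r=x$. Hence, $y$ is $x$-acceptable at $P'$. Second, since $x$ does not block $y$ at $P$, $y$ beats $x$ at $P$. As $x\mathrel{P_i}y$, it also beats $x$ at $P'$.

Since $x$ is a challenger at $P'$, we have $|O'(y,x)|\le d$, where $O'=F'_y$. Applying Lemma \ref{lem:block} at $P'$ with the roles of $x$ and $y$ exchanged gives
\[\ell'_y+\|O'\setminus N'_x\|_y\le3d.\]
Moreover, $\ell'_y\le d$. Thus, $y$ blocks $x$ at $P'$, which is a contradiction. Therefore, $f(P')=g(P')=y$.

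\medskip\noindent
In all three cases, $f(P')=f(P)$. Hence, the two-sided rule is LPI.
\hfill\qed

\end{document}
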